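# Verifying Layered Interruptible Quantum Circuits by Rounding and Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yan, Jiang and Yu showed that a noiseless $n$-qubit, $d$-layer circuit over a known finite gate set can be reconstructed exactly, up to phase, if it can be stopped after any layer and learned layers can be inverted exactly. Success probability $1-\delta$ costs $O(\epsilon^{-2}\log(nd/\delta))$ samples per layer, where $\epsilon$ measures the separation of the local gate configurations. Their proof rests on an overlapping tomography theorem. We give a self-contained proof that does without it. The experiment and the explicit sample bound are unchanged, and only the classical post-processing differs. The probabilistic tools are the variance of an average, Markov's inequality and the union bound.

## I. Introduction

The user of a quantum processor would like to know which circuit it actually runs. For a black box, this takes exponentially many experiments. Li, Yan, Jiang and Yu [1] observed that far fewer suffice if the device works in layers and can be interrupted. They cancel the layers already learned and read the next layer from the four-qubit marginals of its Choi state.

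The difficulty of their proof lies in one imported result, overlapping tomography [2], [3], which estimates the small marginals of an arbitrary state with exponentially small failure probability. Its proof in [3] has three parts: a variance calculation over Pauli weights, a bounded-differences estimate for McDiarmid's inequality, and a binomial estimate, via Stirling's formula, showing that every measurement setting occurs often enough. The shortest alternative we know [4] invokes the matrix Bernstein inequality. This suggests a question:

*Is a high-confidence tomography theorem needed to recognize gates from a finite list?*

It is not. A rough estimate of a marginal, rounded to the nearest possible value, is exactly right with probability at least $7/8$. Exact answers can be put to a vote, and the vote supplies the confidence.

### Key Contribution

- We prove the guarantee of [1, Theorem 1], with its constant $2^5\cdot10^4$, from a second moment. We keep the authors' ancilla-free experiment and their recursion over layers. A vote replaces the classical subroutine PauliTomo, for whose body they refer to [3].
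- We assemble each layer by a short argument about projectors, with no case analysis. It also covers gate sets containing product two-qubit gates, for which the assembly loops of [1] need a small repair.

The ingredients are standard and are credited in Section IV. The contribution is the shorter route through them. No cited result is used in the proof.

## II. Circuit Reconstruction

### A. Layered interruptible circuits

We work in the model of [1], with $n\ge2$. Let $G=G_1\cup G_2$ be a known finite set of one-qubit and two-qubit gates. A two-qubit gate may be placed in either orientation, as the CNOT is in [1], so $G_2$ lists both orientations. A *layer* is a unitary
$$U=\bigotimes_{s\in\mathcal S}g_s ,$$
where $\mathcal S$ partitions $[n]$ into sets of size one or two and $g_s\in G_{|s|}$.

The unknown circuit is a product of layers, $C=U_d\cdots U_1$. Both the partitions and the gates are unknown. For any $k$ we may run the prefix $C(k)=U_k\cdots U_1$, and one such run is one *sample*. We may also prepare single-qubit Pauli eigenstates, measure in Pauli bases, and apply inverses of known layers. All operations are noiseless.

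### B. The marginals of a single layer

The Choi state of an $n$-qubit unitary $U$ is the rank-one projector $\Omega_U$ onto
$$|\Omega_U\rangle=2^{-n/2}\sum_{x\in\{0,1\}^n}U|x\rangle\otimes|x\rangle .$$
It determines $U$ up to a phase. *Site* $i$ consists of the $i$-th qubits of the two registers, and $\rho_s$ is the marginal of $\Omega_U$ on the sites in $s$.

For a layer, $\Omega_U=\bigotimes_s\Omega_{g_s}$. Let $\mathcal A$ be the set of one-site marginals of the states $\Omega_g$ with $g\in G$. Two sites either share a gate or do not, so every two-site marginal $\rho_{ij}$ belongs to the finite list
$$\mathcal C=\{\Omega_g:g\in G_2\}\ \cup\ \{\alpha\otimes\beta:\alpha,\beta\in\mathcal A\}.$$
This is the union of the five classes in [1, Eq. (4)]. We assume $|\mathcal C|\ge2$, so that its minimum distance is defined.

### C. Estimating a marginal without ancillary qubits

Let $\mathcal P$ consist of the six projectors $\frac12(I\pm\sigma_l)$, $l=1,2,3$. The experiment of [1] samples a unitary $U$ as follows.

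1. Prepare $a=a_1\otimes\cdots\otimes a_n$, with the $a_i$ independent and uniform in $\mathcal P$.
2. Apply $U$.
3. Measure each qubit in an independent, uniformly random Pauli basis. Let $b=b_1\otimes\cdots\otimes b_n$ be the observed eigenprojector.

From the record $(a,b)$, form the matrices
$$W_i=(3b_i-I)\otimes(3a_i^{T}-I).$$
Write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We need only two facts about the experiment: for $i<j$,
$$\mathbb E[W_i\otimes W_j]=\rho_{ij},\qquad \|W_i\otimes W_j\|_2^2=5^4. \tag{1}$$

*Proof of (1).* For $\pi\in\mathcal P$, the matrix $3\pi-I$ has eigenvalues $2$ and $-1$. So it has trace $1$ and squared Hilbert–Schmidt norm $5$, which gives the second fact.

For the first, Born's rule and the definition of $\Omega_U$ give
$$\Pr[a,b]=6^{-n}3^{-n}\operatorname{Tr}(bUaU^\dagger)=3^{-2n}\operatorname{Tr}\big[(b\otimes a^T)\,\Omega_U\big].$$
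Every $2\times2$ matrix $A$ satisfies
$$\frac13\sum_{\pi\in\mathcal P}\operatorname{Tr}(\pi A)\,(3\pi-I)=A,$$
as one checks on $A=I,\sigma_1,\sigma_2,\sigma_3$. Apply this identity to each of the $2n$ qubits of $\Omega_U$. Since transposition permutes $\mathcal P$, the result is $\mathbb E[W_1\otimes\cdots\otimes W_n]=\Omega_U$. Now trace out all sites other than $i$ and $j$, using $\operatorname{Tr}W_k=1$. ∎

## III. Verification Algorithm

The following is Theorem 1 of [1], with the classical post-processing given by Algorithms 2 and 3.

**Theorem 1 (LearnMulti recovers the circuit).** *Let $C$ be an unknown $d$-layer interruptible circuit in the model of Section II-A. Suppose that $0<\delta<1$ and*
$$0<\epsilon<\frac12\min_{\rho\ne\rho'\in\mathcal C}\|\rho-\rho'\|_1,\qquad N\ge2^5\cdot10^4\cdot\epsilon^{-2}\ln\frac{2d\binom n2}{\delta}.$$
*Then LearnMulti$(C,N)$ uses $dN$ samples. With probability at least $1-\delta$, it returns layers $\hat U_1,\dots,\hat U_d$ over $G$ such that $\hat U_k=U_k$ up to a phase for every $k$.*

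Normalizing the trace distance by $\frac12$, or taking the logarithm to base $2$, only strengthens the hypotheses. Those conventions are therefore covered too.

> **Algorithm 1: LearnMulti$(C,N)$**
>
> 1. For $k=1,\dots,d$, set $\hat U_k\gets\text{LearnSingle}\big(C(k)\,(\hat U_{k-1}\cdots\hat U_1)^\dagger,\ N\big)$.
> 2. Return $\hat U_1,\dots,\hat U_d$.

> **Algorithm 2: LearnSingle$(U,N)$**
>
> 1. Take $N$ independent samples of $U$ as in Section II-C.
> 2. For every pair $i<j$, compute $\hat\rho_{ij}\gets\text{Vote}(i,j)$ from these same samples. Obtain each $\hat\rho_i$ by a partial trace from a pair containing $i$.
> 3. Say that a gate $g$ *matches* on $s$ if $\hat\rho_s=\Omega_g$. Return any layer all of whose gates match, or an arbitrary layer if there is none.

> **Algorithm 3: Vote$(i,j)$**
>
> 1. Put $M=\lceil8\cdot10^4\epsilon^{-2}\rceil$. Form $R=\lfloor N/M\rfloor$ disjoint batches of $M$ samples.
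> 2. In each batch, average $W_i\otimes W_j$. The batch votes for an element of $\mathcal C$ nearest to this average in trace norm.
> 3. Return an element with the most votes.

Put $K=d\binom n2$. The theorem follows from two lemmas, proved below. Lemma 1 says that exact marginals yield the layer. Lemma 2 says that each marginal is wrong with probability at most $\delta/K$.

*Proof of Theorem 1.* Condition on any history in which the first $k-1$ layers were learned correctly. Round $k$ then takes fresh samples of $C(k)(\hat U_{k-1}\cdots\hat U_1)^\dagger$, which is $U_k$ up to a phase. By the two lemmas and a union bound over pairs, this round fails with probability at most $\binom n2\delta/K=\delta/d$. So the first failure occurs in round $k$ with probability at most $\delta/d$. Summing over $k$ bounds the total failure probability by $\delta$. Each round uses $N$ samples. ∎

**Lemma 1 (Exact marginals suffice).** *If $U$ is a layer and $\hat\rho_{ij}=\rho_{ij}$ for all $i<j$, then LearnSingle returns $U$ up to a phase.*

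*Proof.* All gates of $U$ match, so the procedure returns a layer $V=\bigotimes_s h_s$ whose gates all match. Each projector $\Omega_{h_s}$ has expectation $\operatorname{Tr}(\Omega_{h_s}\rho_s)=1$ in the state $|\Omega_U\rangle$, and therefore fixes this vector. So does their product $\Omega_V$. Since $\Omega_V$ is a rank-one projector, $\Omega_V=\Omega_U$. ∎

**Lemma 2 (The vote is reliable).** *Let $U$ be a layer, and let $\epsilon,\delta,N$ be as in Theorem 1. For every $i<j$,*
$$\Pr[\hat\rho_{ij}\ne\rho_{ij}]\le\delta/K .$$

*Proof.* Let $\overline W$ be the average in one batch. Cauchy–Schwarz gives $\|A\|_1^2\le16\|A\|_2^2$ for $16\times16$ matrices. By (1) and independence of the samples,
$$\mathbb E\|\overline W-\rho_{ij}\|_1^2\ \le\ 16\,\mathbb E\|\overline W-\rho_{ij}\|_2^2\ =\ 16\cdot\frac{5^4-\|\rho_{ij}\|_2^2}{M}\ \le\ \frac{10^4}{M}\ \le\ \frac{\epsilon^2}{8}.$$
By Markov's inequality, $\|\overline W-\rho_{ij}\|_1<\epsilon$ with probability at least $7/8$. In that event the batch votes for $\rho_{ij}$, because every other element of $\mathcal C$ is more than $2\epsilon$ from $\rho_{ij}$.

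If $\hat\rho_{ij}\ne\rho_{ij}$, then some set of at least $R/2$ batches all vote wrongly. There are at most $2^R$ such sets, and the batches are independent. Hence
$$\Pr[\hat\rho_{ij}\ne\rho_{ij}]\le2^R\,8^{-R/2}=2^{-R/2}.$$

It remains to count the batches. Any two states are at distance at most $2$, so $\epsilon<1$ and $M\le10^5\epsilon^{-2}$. Since $3.2\ln2>2$,
$$N/M\ \ge\ 3.2\ln(2K/\delta)\ \ge\ 2\log_2(K/\delta)+2 .$$
Thus $R>2\log_2(K/\delta)$, and $2^{-R/2}<\delta/K$. ∎

This completes the proof of Theorem 1.

## IV. Discussions & Related Work

**Execution time.** A sample in round $k$ runs $2k-1$ layers, so $d^2N$ layers are run in total. Suppose that a layer, a preparation and a measurement each take time $O(t)$. The smallest admissible $N$ then gives quantum execution time $O(d^2t\,\epsilon^{-2}\log(nd/\delta))$, the cost implied by [1, Theorem 1]. As there, classical post-processing is not counted.

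**The assembly step.** In [1], a layer is assembled by two loops. The first multiplies together the two-qubit gates passing the test $\|\hat\rho_s-\Omega_g\|_1<\epsilon$, and the second treats the remaining qubits in the same way. On rounded data, this test is our equality test. For pairs, that is the separation hypothesis. For single sites, it follows from $\|\alpha-\Omega_g\|_1=\|\alpha\otimes\alpha-\Omega_g\otimes\alpha\|_1$, where both products lie in $\mathcal C$.

Suppose the marginals are exact and no gate of $G_2$ is a tensor product. Then the Choi state of every two-qubit gate is entangled across its two sites. It cannot equal a product $\alpha\otimes\beta$, and its one-site marginals are mixed. So the matching gates are exactly the gates of $U$, up to phases, and the loops of [1] carry out step 3 of Algorithm 2.

With product gates, those loops can fail. If $T\in G_1$, $T\otimes T\in G_2$ and $U=T^{\otimes3}$, all three pairs pass and the loops return $(T^2)^{\otimes3}$. Step 3 avoids this by asking for disjoint gates that cover $[n]$, which is a graph matching problem.

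**Sources of the ingredients.** The model, the experiment, the list $\mathcal C$ and the cancellation of learned layers are from [1]. The matrices $3\pi-I$ are the least-squares estimator of Guţă et al. [5] and the classical shadows of Huang, Kueng and Preskill [6]. Their ancilla-free use for Choi states appears in [7, Proposition 1]. The second moment $5^m$ for $m$ qubits also underlies Yu's bound [3], where it is computed by summing over Pauli weights. Amplification by majority or median is classical [8], and [6] uses it for scalar observables as the median of means.

**Closest earlier arguments.** Huang et al. [4] obtain high-confidence estimates of all small marginals from the same estimator. They use the matrix Bernstein inequality, whose standard proof rests on Lieb's concavity theorem [9]. Huang et al. [10] learn constant-depth circuits over a finite gate set exactly, from $O(\log n)$ samples of the same kind. They estimate Heisenberg-evolved Pauli operators, round them to a finite list, and sew the results into a circuit on $2n$ qubits. Kordonowy and Watkins [11] study proper learning of shallow circuits with a known layout and without interruption.

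Both [1] and [10] first reach high confidence and then round. We round first. Each batch is then simply right or wrong, and no tail bound for the estimator is needed. There is also no union bound over Pauli coefficients or candidate gates, so $N$ contains no $\log|G|$ term.

**Scope.** The vote depends on the finiteness of $\mathcal C$. It does not reprove overlapping tomography for arbitrary states, which Theorem 1 turns out not to need. Like the theorem of [1], ours makes no claim about noisy devices or continuous gate sets.
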